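\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NE}[1]{\widehat\mu^{\mathtt{NE}}_{#1}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\widehat u}

\begin{document}
\title{Estimation of multiple mean vectors with unknown noisy neighbours}
\author{Claude}
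\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a high-dimensional target mean with the help of many other samples, an unknown subset of which have nearby means. Blanchard, Fermanian and Marienwald found the minimax improvement over the empirical mean when these neighbours are known. They left open what happens when the neighbours are unknown and the variances very unequal. We answer this for every variance profile and every number of neighbours. Neighbours keep their full oracle value if their variance, relative to that of the target, is below an explicit critical ratio, and they are worthless above it. The transition is located up to polylogarithmic factors. When the neighbours are a minority, the critical ratio ranges from $d$ to $d^{3/2}$ through infinitely many phases, one for each even moment. The upper bound is attained by one polynomial-time estimator, which fits the noise of the target's empirical mean. It applies to sub-Gaussian data of effective dimension at least $d$ whose covariances are known only through their traces.
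\end{abstract}
\maketitle

\section{Introduction}

Consider $B$ independent samples, or \emph{bags},
\begin{equation}\label{eq:model}
X^{(k)}_1,\dots,X^{(k)}_{N_k}\overset{\text{i.i.d.}}{\sim}\Prob_k,\qquad k=1,\dots,B,
\end{equation}
from distributions, or \emph{tasks}, with means $\mu_k$. We wish to estimate $\mu_1$ more accurately than the empirical mean of the first bag does. Some of the other tasks are \emph{neighbours}, with means close to $\mu_1$. The remaining means are arbitrary, and we are not told which tasks are which.

An oracle that knows the neighbours can always trade quality for quantity. If their empirical means have $\vs$ times the variance of the target's, then $\vs$ of them are worth one neighbour of the target's quality. For the statistician this is far from clear. A large institution may have access to many tiny external samples, each too noisy to reveal whether it is relevant. We ask three questions:
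\begin{enumerate}[label=(\alph*)]
\item can neighbours be exploited when none of them can be recognised?
\item up to which variance ratio, and in what numbers, do they retain their oracle value?
\item what is the minimax risk beyond that point?
\end{enumerate}

The answer is easiest to state in dimension $d$ when all other tasks have variance ratio $\vs\ge1$ and half of them have exactly the mean $\mu_1$. The table gives, up to logarithmic factors, the number of neighbours at which the minimax risk drops from that of the empirical mean to a vanishing fraction of it.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $\vs\ll d$ & $d\ll\vs\ll d^{3/2}$ & $\vs\gg d^{3/2}$\\
\midrule
known neighbours & $\vs$ & $\vs$ & $\vs$\\
unknown neighbours & $\vs$ & $\vs^2/d$ & no polynomial number suffices\\
\bottomrule
\end{tabular}
\end{center}
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) treats arbitrary variances, arbitrary proportions of neighbours and inexact neighbours. Outside a polylogarithmic window around the critical ratio, it gives the minimax relative risk up to a vanishing additive error.

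\textbf{Relation to previous work.} The framework and the oracle risk are those of Blanchard, Fermanian and Marienwald \cite{BFM}, who build on \cite{MFB}. Their upper and lower bounds match for homogeneous tasks. They pose the strongly inhomogeneous case as an open problem, and suspect that their lower bound misses a cost of neighbour detection. We confirm this and determine the cost. Further comparisons are made in Section~\ref{sec:related}.

Section~\ref{sec:setting} defines the critical ratio. Section~\ref{sec:upper} presents the estimator, and Section~\ref{sec:minimax} the minimax results. The proofs are in Supplementals~\ref{app:upper} and~\ref{app:lower}.

\section{Setting and notation}\label{sec:setting}

\subsection{Risk and oracle risk}
Let $\Sigma_k$ be the covariance of $\Prob_k$ and $\NE k$ the empirical mean, or \emph{naive estimator}, of bag $k$. Its risk is $s_k^2=\tr\Sigma_k/N_k>0$. As in the minimax model of \cite{BFM}, the $s_k^2$ are known. We put $\vs_k=s_k^2/s_1^2$ and \emph{rescale the data so that $s_1=1$}. Then
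\[
R_1(\widehat\mu)=\E\|\widehat\mu-\mu_1\|^2
\]
is the risk relative to that of the naive estimator.

A task $k\ge2$ is a \emph{$\tau$-neighbour} if $\|\mu_k-\mu_1\|^2\le\tau$. For $S\subseteq\{2,\dots,B\}$ let
\begin{equation}\label{eq:oracle}
P(S)=\sum_{k\in S}\frac1{\vs_k},\qquad \cB_\tau(S)=1-\frac1{1+\tau+1/P(S)},\qquad \cB_\tau(\emptyset)=1 .
\end{equation}
This is the quantity $\cB(\tau,\nu(S\cup\{1\}))$ of \cite{BFM}. It is the asymptotic minimax risk when the tasks in $S$ are known to be $\tau$-neighbours \cite[Lemma~1 and Theorem~4]{BFM}. It is decreasing and $1$-Lipschitz as a function of $P(S)$.

\subsection{Distributional assumptions}
The data lie in a Euclidean space. Its dimension plays no role in the upper bound. For a matrix, $\|\cdot\|$ is the operator norm. A random vector $Z$ has \emph{proxy} $\Gamma$ if $\E e^{\ip uZ}\le e^{\ip u{\Gamma u}/2}$ for all $u$.

\begin{assumption}[\textbf{SG}, sub-Gaussian setting]
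For every $k$, the vector $X_1^{(k)}-\mu_k$ has proxy $\kappa\Sigma_k$, and the effective dimension $\tr\Sigma_k/\|\Sigma_k\|$ is at least a known number $d\ge2$.
\end{assumption}

\begin{assumption}[\textbf{IG}, isotropic Gaussian setting]
For every $k$, $\Prob_k=\cN(\mu_k,\sigma_k^2I_d)$ with $\sigma_k$ known.
\end{assumption}

Clearly (\textbf{IG}) is a special case of (\textbf{SG}) with $\kappa=1$.

\subsection{High-dimensional asymptotics}
Throughout, $L$ is any integer such that
\begin{equation}\label{eq:L}
C_0\log(Bd)\le L\le d^{1/12},
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $\kappa$. Our bounds are non-asymptotic. They are meant to be read with $d\to\infty$ and $L$ of order $\log(Bd)$. We have not optimised the powers of $L$. The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

\subsection{Layers and the critical ratio}
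We sort the tasks by variance into \emph{layers}
\[
I_\ell=\{k\ge2:\ 2^{\ell-1}<\vs_k\le2^\ell\},\qquad \ell\in\mathbb Z .
\]

\begin{definition}[Critical ratio]\label{def:crit}
For integers $1\le V\le n$ and $j\ge1$, let
\[
M_j=\min\bigg\{\Big(\frac Vn\Big)^{1/j}\sqrt d,\ \Big(\frac{V^2}{nd}\Big)^{1/(2j)}\bigg\},\qquad \eps=1-\frac Vn .
\]
The critical ratio for $V$ neighbours among $n$ tasks is
\[
\vs^*(n,V)=
\begin{cases}
\displaystyle d\cdot\sup_{j\ge1}M_j & \text{if }V\le n/2,\\[2mm]
\displaystyle d\cdot\max\bigg\{1,\ \min\Big(\frac{\sqrt d}{\eps^2},\ \frac1\eps\sqrt{\frac nd}\Big)\bigg\} & \text{if }V>n/2,
\end{cases}
\]
with $\vs^*(n,n)=\infty$.
\end{definition}

Since $M_j\to1$ as $j\to\infty$, we always have $\vs^*\ge d$. If $V\le n/2$, then also $\vs^*\le d^{3/2}$.

\begin{definition}[Usable neighbours]
For $S\subseteq\{2,\dots,B\}$ write $S_\ell=S\cap I_\ell$. For $a>0$, let $S[a]$ be the union of the nonempty $S_\ell$ for which $2^\ell\le a\,\vs^*(|I_\ell|,|S_\ell|)$.
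\end{definition}

\section{A noise-fitting approach}\label{sec:upper}

Instead of choosing weights for the other tasks, we estimate the noise $\xi=\NE1-\mu_1$ and subtract it from $\NE1$. The other tasks carry information on $\xi$ because it is nearly orthogonal to every vector that is independent of the first bag. This is true of neighbours and non-neighbours alike, so there is no need to tell them apart.

\subsection{Idealised procedure}\label{sec:ideal}
In high dimension $\|\xi\|\approx1$, and it is convenient to aim at $u^*=\xi/\|\xi\|^2$. For a point $y$ independent of bag 1 and not too far from $\mu_1$,
\begin{equation}\label{eq:orth}
\ip{\NE1-y}{u^*}=1-\ip{y-\mu_1}{u^*}\approx1 .
\end{equation}
Let $u$ be the point of smallest norm in a closed convex set that contains $u^*$. Then
\begin{equation}\label{eq:obtuse}
\ip u{u^*-u}\ge0 .
\end{equation}

\begin{lemma}\label{lem:proj}
If $\|u\|\le2$ and \eqref{eq:obtuse} holds, then
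\[
\|\NE1-u-\mu_1\|^2\le1-\|u\|^2+7\,\big|\|\xi\|^2-1\big| .
\]
\end{lemma}

Suppose the constraints force $\ip{\NE1-y}u\approx1$, where $y$ is the precision-weighted average of the naive estimators in a set $S$ of $\tau$-neighbours. Then $\|u\|^2$ is at least about $\|\NE1-y\|^{-2}$, and $\E\|\NE1-y\|^2\le1+\tau+1/P(S)$. Lemma~\ref{lem:proj} thus leads to the oracle risk \eqref{eq:oracle}. With the single constraint $\ip{\NE1-y}u=1$, the estimator $\NE1-u$ is essentially James--Stein shrinkage towards $y$ \cite{JS}.

For $\vs_k\ll d$ it is enough to impose \eqref{eq:orth} for each $y=\NE k$. For $\vs_k\gg d$ the error in \eqref{eq:orth} is too large, and the constraints must be pooled. We explain how, ignoring logarithms.

Take a layer of $n$ tasks with variance ratio $\vs$. Multiply its data by $r=\sqrt{d/\vs}$, so that its noise is of order one per direction, and set
\[
t_k(u)=r\big(\ip{\NE1-\mu_k}u-1\big).
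\]
A distance test removes the tasks at rescaled distance more than $d^{1/4}$. For the others, $|t_k(u^*)|\lesssim d^{-1/4}$. The sum $\sum_kt_k(u)^{2j}$ can be estimated to within $\sqrt{nd}$, so we can enforce
\[
\sum_kt_k(u)^{2j}\lesssim nd^{-j/2}+\sqrt{nd}.
\]
All terms are nonnegative, so non-neighbours cannot cancel the contribution of the $V$ neighbours. If $Vr^{2j}$ is much larger than the right-hand side, the neighbours have $|t_k(u)|\ll r$ on average, as required. This condition reads $\vs\ll dM_j$.

\subsection{From the idealised to an empirical procedure}\label{sec:algo}
Put $\lambda=L/\sqrt d$ and $h=L^3/\sqrt d$. Call layer $\ell$ \emph{noisy} if $2^\ell>d/L^4$, and \emph{quiet} otherwise. In a noisy layer we use the scale
\[
r=r_\ell=L^{-3}\sqrt{d/2^\ell}\le1/L .
\]

\emph{Blocks.} From each bag $k$ of a noisy layer, take $2L+2$ disjoint blocks of $\lfloor N_k/(2L+2)\rfloor$ observations. Denote their means by $Y_k^{-1},Y_k^0,Y_k^1,\dots,Y_k^{2L}$; the superscripts are indices. Let $\bar Y_k$ be the mean of all observations outside blocks $-1$ and $0$. Set
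\[
W_k^i=r(\NE1-Y_k^i),\qquad T_k^i(u)=\ip{W_k^i}u-r .
\]

\emph{Groups.} Each task $k$ of a noisy layer $I_\ell$ defines a \emph{group}
\[
F_k=\big\{k'\in I_\ell:\ \ip{W_k^{-1}-W_{k'}^{-1}}{W_k^0-W_{k'}^0}\le\sqrt d\big\}.
\]
This is a distance test of the kind used in \cite{MFB,BFM}. It does not involve bag 1. For a group $F$ and $1\le j\le L$, define
\begin{gather*}
x_F=\NE1-\frac1{P(F)}\sum_{k\in F}\frac{\bar Y_k}{\vs_k},\qquad
\widehat D_F=\Big(\sum_{k\in F}\ip{W_k^1}{W_k^2}\Big)_+,\\
A_{F,j}(u,w)=\sum_{k\in F}T_k^1(u)\cdots T_k^{2j-1}(u)\,T_k^{2j}(w),\qquad
\vartheta_{F,j}=L\sqrt{d|F|}+h^j\,\frac{\widehat D_F}{\sqrt d}.
\end{gather*}
The group is \emph{active} if $\widehat D_F\le11|F|\sqrt d$.

\emph{Cuts.} A \emph{cut at $u$} is an affine function $f$ of one of the following types.
\begin{enumerate}[label=(\Alph*)]
\item Let $x=\NE1-\NE k$ for some $k\ge2$, or $x=x_F$ for some group $F$. If $\ip xu<1-2\lambda\|x\|$, take $f(w)=1-\lambda\|x\|-\ip xw$.
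\item Let $k$ belong to an active group and $1\le i\le2L$. If $\pm T_k^i(u)>1$, take $f(w)=\pm T_k^i(w)-\frac12$.
\item Suppose there is no cut of type (B) at $u$. If $F$ is active and $A_{F,j}(u,u)>\vartheta_{F,j}$, take $f(w)=A_{F,j}(u,w)-\frac34A_{F,j}(u,u)$.
\end{enumerate}

\emph{Iteration.} Start from $u_0=0$. As long as there is a cut at $u_t$, take the first such $f$ in a fixed order and set
\[
u_{t+1}=\arg\min\big\{\|w\|:\ f(w)\le0,\ \ip{u_t}{w-u_t}\ge0\big\}.
\]
This is Haugazeau's projection step (see \cite{BC}). Let $\hu$ be the last iterate. If a step is infeasible, an iterate has norm above $2$, or more than $64B^2d$ steps are needed, abort and put $\hu=0$. The estimator is
\begin{equation}\label{eq:est}
\widehat\mu=\NE1-\hu .
\end{equation}
It runs in polynomial time and uses only inner products and linear combinations of the data.

\subsection{Risk bound}

\begin{theorem}\label{thm:upper}
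Assume \textup{(\textbf{SG})}, \eqref{eq:L}, and $N_k\ge2L+2$ for all $k\ge2$. For every $\tau\ge0$ and every set $S$ of $\tau$-neighbours, the estimator \eqref{eq:est} satisfies
\[
R_1(\widehat\mu)\le\cB_\tau\big(S[L^{-12}]\big)+\frac CL+\frac C{\sqrt{N_1}} .
\]
The last term can be omitted if $\Prob_1$ is Gaussian. Under \textup{(\textbf{IG})}, a randomised version of the estimator satisfies this bound, without the last term, for all $N_k\ge1$.
\end{theorem}

The estimator depends neither on $\tau$ nor on $S$, so the bound may be minimised over both. It adapts to the number of neighbours and to the best order $j$ in each layer. No separation between neighbours and other tasks is assumed.

\section{Minimax results}\label{sec:minimax}

\subsection{Arbitrary variance profiles}
In the model of \cite{BFM} the identity of the neighbours is fixed. Here we fix only their number in each layer.

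\begin{definition}
Assume (\textbf{IG}), with all $\sigma_k$ and $N_k$ fixed. Let $\tau\ge0$, and let $\mathbf V=(V_\ell)$ be integers with $0\le V_\ell\le|I_\ell|$. Define
\[
\cR^*(\tau,\mathbf V)=\inf_{\widehat\mu}\ \sup R_1(\widehat\mu).
\]
The infimum is over all estimators, possibly randomised. The supremum is over all $(\mu_k)$ such that each layer $I_\ell$ contains at least $V_\ell$ $\tau$-neighbours. Let $S^{\mathbf V}$ consist of the $V_\ell$ tasks with the largest $\vs_k$ in each layer.
\end{definition}

\begin{theorem}\label{thm:lower}
Under \textup{(\textbf{IG})} and \eqref{eq:L}, for every variance profile, every $\tau\ge0$ and every $\mathbf V$,
\[
\cB_\tau\big(S^{\mathbf V}[L^{12}]\big)-\frac CL\ \le\ \cR^*(\tau,\mathbf V)\ \le\ \cB_\tau\big(S^{\mathbf V}[L^{-12}]\big)+\frac CL .
\]
\end{theorem}

If no layer lies within a factor $L^{12}$ of its critical ratio, this gives
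\[
\cR^*(\tau,\mathbf V)=\cB_\tau\big(S^{\mathbf V}[1]\big)+O(1/L).
\]
In words, the minimax risk is the oracle risk once the supercritical layers are deleted. The estimator \eqref{eq:est} attains it for all $(\tau,\mathbf V)$ simultaneously.

The lower bound rests on the next lemma. It shows how non-neighbours can conceal an atom at $\theta$ in a mixture which looks almost the same for \emph{every} $\theta$ in a ball. Concealing a few directions would not be enough, because the target bag can estimate those at negligible cost. Let $\phi$ be the standard Gaussian density on $\R^d$.

\begin{lemma}[Hiding an atom]\label{lem:hide}
Let $\zeta$ be a bounded real random variable with moments $a_i=\E\zeta^i$. Let $0<\gamma\le\frac12$, $\varrho>0$ and an integer $J\ge1$ satisfy
\begin{equation}\label{eq:hidecond}
|a_i|\,(L^4d^{1/4}\varrho)^i\le\gamma\qquad\text{for }1\le i\le J .
\end{equation}
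Then there are probability measures $G_\theta$ on $\R^d$, indexed by $\|\theta\|\le\varrho$, such that $G_\theta\ge(1-\gamma)\operatorname{Law}(\zeta\theta)$ and
\[
\chi^2\big(G_\theta*\phi\,\big\|\,G_0*\phi\big)\le4\sum_{i>J}\frac{a_i^2\varrho^{2i}}{i!}+e^{-L}.
\]
\end{lemma}

The construction matches two kinds of moments. Hermite perturbations of small Gaussian clouds cancel the first $J$ moments in the direction of $\theta$. A finite-difference combination of $L$ such clouds then makes their spread in all other directions undetectable.

\subsection{The phase diagram}

\begin{corollary}\label{cor:phase}
Assume \textup{(\textbf{IG})}, fix $\tau\ge0$ and let $d\to\infty$. Suppose there are $n\asymp d^c$ other tasks, all with variance ratio $\vs\asymp d^a$, and that $V\asymp d^b$ with $1\le V\le n/2$. Put
\[
a^*=\min\bigg\{b,\ 1+\sup_{j\ge1}\min\Big(\frac12-\frac{c-b}j,\ \frac{2b-c-1}{2j}\Big)\bigg\}.
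\]
Then $\cR^*\to\tau/(1+\tau)$ if $a<a^*$, and $\cR^*\to1$ if $a>a^*$.
\end{corollary}

The oracle has its transition at $a=b$. The following remarks ignore logarithms.
\begin{enumerate}[label=(\alph*)]
\item For $b=c$ we get $a^*=\min\{b,(1+b)/2,3/2\}$, which is the table of the introduction.
\item If $V^2\le nd$, the critical ratio is $d$. Going beyond $d$ requires $V\gg\sqrt{nd}$.
\item Every order $j$ has its own phase. For $b=1+3j/4$ and $c=1+j$, the supremum is attained only at that $j$, and $a^*=5/4$.
\item Theorem~\ref{thm:lower} also shows how few non-neighbours can do harm. Suppose $n\asymp\vs\gg d$ and most tasks are neighbours. The oracle risk is attainable if $n-V\ll\sqrt{nd}$. No asymptotic improvement on the naive estimator is possible if $n-V\gg\sqrt{nd}$.
\end{enumerate}

\section{Relation and comparison to previous work}\label{sec:related}

\subsection{Multitask learning point of view}
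The bounds stated in \cite[Theorem~1 and Corollary~2]{BFM} reach the oracle risk for $\vs\ll\sqrt d$. Evaluating the penalty of their oracle inequality \cite[Theorem~2]{BFM} directly under (\textbf{IG}) gives a remainder of order $\sqrt{\vs\log(Bd)/d}$. The range $\vs\ll d$ should therefore be credited to their $Q$-aggregation method. The new results are the upper and lower bounds beyond that range.

Hanneke and Kpotufe \cite{HK} showed that adaptation to unknown sources can be impossible in classification. For parameter estimation, Chakraborty and Maity \cite{CM} study the worst ratio to the oracle risk over all bias configurations, with equal source sample sizes. They determine its order for a fixed number of sources, and bound it when that number grows. Our criterion is different: we fix the radius and the numbers of neighbours, and identify the limit of the minimax risk relative to the naive one.

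\subsection{Robust estimation point of view}
Our problem is a form of semi-verified learning \cite{CSV} in which the outliers are mean shifts and may be a vast majority. Higher moments are a standard tool against a majority of outliers \cite{DKS18}. For arbitrary outliers, Chen, Compton, Kane and Li \cite{CCKL} reach an error $r$ below the noise level of one untrusted observation, with a number of samples that is at least exponential in $1/r^2$. In our new regimes $r=\sqrt{d/\vs}$ is polynomially small, and there are only polynomially many tasks.

Without trusted data, $2^{\Omega(1/r^2)}$ samples are needed even against a constant fraction of mean shifts \cite{KG}. Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP} give an efficient multivariate estimator for that model when inliers are a majority. One round of their reweighted second-moment method reduces the dimension from $d$ to $O(\sqrt d/r^2)$. This is the closest precursor of our case $j=1$. It stops making progress at $r\approx d^{-1/4}$, that is, at $\vs\approx d^{3/2}$. Theorem~\ref{thm:lower} shows that this scale is a barrier for all estimators in our problem.

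Moment matching and Hermite expansions of the $\chi^2$ divergence are classical \cite{CL,WY}. Matching along a hidden direction is used in \cite{DKS17}. For the layers that remain usable, we take the Gaussian prior of \cite[Theorem~4]{BFM}.

\section{Conclusion}
With unknown neighbours and arbitrary variances, the minimax relative risk is the oracle risk of the layers below their critical ratio, and it can be attained in polynomial time. We have not determined the risk inside the critical window, nor the optimal remainder. The lower bound concerns isotropic covariances, and a particular anisotropic covariance might allow a larger critical ratio. The large powers of $L$ make the results asymptotic in nature, so a practical calibration of the cuts remains to be found.

\appendix
\renewcommand{\appendixname}{Supplemental}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

The constant $C_0$ is chosen last. Thus $L$ exceeds any constant that appears below, $B^2d\le e^{L/2}$, and $d\ge L^{12}$.

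\subsection{Proof of Lemma~\ref{lem:proj}}
By \eqref{eq:obtuse}, $\ip\xi u=\|\xi\|^2\ip{u^*}u\ge\|\xi\|^2\|u\|^2$. Hence
\[
\|\xi-u\|^2\le\|\xi\|^2-2\|\xi\|^2\|u\|^2+\|u\|^2=1-\|u\|^2+(\|\xi\|^2-1)(1-2\|u\|^2),
\]
and $|1-2\|u\|^2|\le7$. \qed

\subsection{Concentration inequalities}
Let $\cG$ be the $\sigma$-field generated by bag 1 and by all blocks with index $-1$ or $0$. The groups and $u^*$ are $\cG$-measurable. For $k$ in a noisy layer, write
\[
m_k=r(\NE1-\mu_k),\qquad Z_k^i=r(\mu_k-Y_k^i),\qquad \bar Z_k=r(\mu_k-\bar Y_k),
\]
so that $W_k^i=m_k+Z_k^i$. Each block has at least $N_k/(4L+4)$ observations. So $Z_k^i$ and $\bar Z_k$ have proxy $\Gamma_k=\kappa(4L+4)r^2\Sigma_k/N_k$, and
\begin{equation}\label{eq:proxy}
\|\Gamma_k\|\le L^{-4},\qquad\tr\Gamma_k\le dL^{-4}.
\end{equation}
Let $\psi(t)=\max(-1,\min(t,1))$. Define the $\cG$-measurable functions
\[
t_k(u)=\ip{m_k}u-r,\qquad \widetilde t_k(u)=\E\big[\psi(T_k^1(u))\,\big|\,\cG\big].
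\]
If $\|u\|\le2$ and $|t_k(u)|\le\frac12$, then
\begin{equation}\label{eq:bias}
|\widetilde t_k(u)-t_k(u)|\le\E\big(|\ip{Z_k^1}u|-\tfrac12\big)_+\le\int_{1/2}^\infty2e^{-L^4x^2/8}\,dx\le e^{-L}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Z,Z'$ be independent with proxy $\Gamma$, where $\|\Gamma\|\le\sigma^2$, $\tr\Gamma\le\sigma^2p$ and $p\ge L$. For fixed $m$, with probability at least $1-Ce^{-L}$,
\[
\|Z\|\le3\sigma\sqrt p,\qquad\big|\ip{m+Z}{m+Z'}-\|m\|^2\big|\le\tfrac12\|m\|^2+4\sigma^2L\sqrt p .
\]
\end{lemma}

\begin{proof}
Let $A\succeq0$ with $\|A\|\|\Gamma\|\le\frac12$. Integrating the proxy inequality over $u\sim\cN(0,A)$ gives
\[
\E e^{\ip Z{AZ}/2}\le\det(I-A\Gamma)^{-1/2}\le e^{\tr A\Gamma}.
\]
With $A=I/(2\sigma^2)$, Markov's inequality yields the first claim. With $A=\beta^2\Gamma$ and $\beta=1/(\sigma^2\sqrt{2p})$, we get $\E e^{\pm\beta\ip Z{Z'}}\le e^{1/2}$. Hence $|\ip Z{Z'}|\le\sigma^2L\sqrt{2p}$ with the stated probability. Finally, $|\ip m{Z+Z'}|\le2\sigma\|m\|\sqrt L\le\frac12\|m\|^2+2\sigma^2L$ with probability at least $1-2e^{-L}$.
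\end{proof}

Call a subset $G$ of a noisy layer \emph{near} if $\|m_k\|^2\le70\sqrt d$ for all $k\in G$. For a $\cG$-measurable set, this is a $\cG$-measurable property.

\begin{lemma}\label{lem:unif}
Condition on $\cG$ and let $G$ be a near set. Let $(\Phi_k)_{k\in G}$ be independent random functions with $|\Phi_k|\le2$ and $|\Phi_k(u)-\Phi_k(u')|\le2\sum_{i=1}^{2L}|\ip{W_k^i}{u-u'}|$. With probability at least $1-Ce^{-L}$,
\[
\sup_{\|u\|\le2}\Big|\sum_{k\in G}\big(\Phi_k(u)-\E[\Phi_k(u)\,|\,\cG]\big)\Big|\le\sqrt{d|G|}.
\]
\end{lemma}

\begin{proof}
Denote the centred sum by $\Xi(u)$, and put $H=\sum_{k\in G}(\Gamma_k+m_km_k^T)$. By the triangle inequality, the sub-Gaussian norm of $\Phi_k(u)-\Phi_k(u')$ is at most $CL\|(\Gamma_k+m_km_k^T)^{1/2}(u-u')\|$. Centring and independence give
\[
\|\Xi(u)-\Xi(u')\|_{\psi_2}\le K\|H^{1/2}(u-u')\|,\qquad K=CL .
\]
For a process with such increments, Talagrand's comparison inequality \cite[Theorems~8.5.5 and~8.6.1]{Ver} states that, with probability at least $1-2e^{-x}$,
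\[
\sup_{\|u\|\le2}|\Xi(u)-\Xi(0)|\le CK\big(\sqrt{\tr H}+\sqrt{x\|H\|}\big).
\]
By \eqref{eq:proxy}, $\|H\|\le\tr H\le71|G|dL^{-4}$. For $x=L$ the bound is therefore at most $C\sqrt{d|G|/L}$. By Hoeffding's inequality, $|\Xi(0)|\le C\sqrt{L|G|}$ with probability at least $1-2e^{-L}$. The two bounds add up to less than $\sqrt{d|G|}$.
\end{proof}

\subsection{The favourable event}
Fix the set $S$ of Theorem~\ref{thm:upper}. For $k\in I_\ell$ put $p_k=2^\ell/\vs_k\in[1,2)$, and for a group put $D_F=\sum_{k\in F}\|m_k\|^2$. Let $\Omega$ be the event that $\frac12\le\|\xi\|\le2$ and that the following statements hold, the last five in every noisy layer.
\begin{enumerate}[label=(E\arabic*)]
\item We have $|\ip x{u^*}-1|\le\lambda\|x\|$ for all $x$ listed in (A) and for all $x=\NE1-\mu_k$. In particular, $|t_k(u^*)|\le\lambda\|m_k\|$.
\item For all $k,k'$ in the layer,
\[
\|m_k-m_{k'}\|^2\le\tfrac12\sqrt d\ \Longrightarrow\ k'\in F_k\ \Longrightarrow\ \|m_k-m_{k'}\|^2\le3\sqrt d .
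\]
\item For every group, $|\widehat D_F-D_F|\le\frac12D_F+\frac12\sqrt{d|F|}$.
\item For all $k$ and $1\le i\le2L$, $\|Z_k^i\|\le\sqrt d$ and $|\ip{Z_k^i}{u^*}|\le\frac14$.
\item For every near group $F$, all $j\le L$, all $\|u\|\le2$ and $w\in\{u,u^*\}$,
\[
\Big|\sum_{k\in F}\Big(\psi(T_k^{2j}(w))\prod_{i=1}^{2j-1}\psi(T_k^i(u))-\widetilde t_k(w)\,\widetilde t_k(u)^{2j-1}\Big)\Big|\le\sqrt{d|F|}.
\]
\item For every near group $F$ and $G\in\{F,F\setminus S\}$, each of
\[
\Big\|\sum_{k\in G}p_k\bar Z_k\Big\|,\qquad\Big\|\sum_{k\in G}p_kZ_k^1\Big\|,\qquad\sup_{\|u\|\le2}\Big|\sum_{k\in G}p_k\big(\psi(T_k^1(u))-\widetilde t_k(u)\big)\Big|
\]
is at most $\sqrt{d|G|}$.
\end{enumerate}

\begin{lemma}\label{lem:event}
Let $\omega=\E\big|\|\xi\|^2-1\big|$. Then $\Prob(\Omega^c)\le\frac43\omega+1/L$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\|\xi\|\notin[\frac12,2]$ has probability at most $\frac43\omega$. Assume from now on that $\|\xi\|\in[\frac12,2]$.

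Each $x$ in (E1) equals $\xi-y$ with $y$ independent of $\xi$, and $\xi$ has a proxy of norm at most $\kappa/d$. So $|\ip y\xi|\le\lambda\|y\|/8$ except with probability $2e^{-L^2/(128\kappa)}\le2e^{-L}$. In that case
\[
\|x\|^2\ge\tfrac14+\|y\|^2-\tfrac14\lambda\|y\|\ge\tfrac14\|y\|^2,\qquad
|\ip x{u^*}-1|=\frac{|\ip y\xi|}{\|\xi\|^2}\le\tfrac12\lambda\|y\|\le\lambda\|x\|.
\]

Statement (E2) is Lemma~\ref{lem:conc} with $\sigma^2=2L^{-4}$ and $p=d$. For the others, condition on $\cG$. Then (E3) is Lemma~\ref{lem:conc} for the concatenated vectors $(W_k^i)_{k\in F}$, $i=1,2$, with $\sigma^2=L^{-4}$ and $p=d|F|$. The norm bounds in (E4) and (E6) follow from the same lemma. The second part of (E4) is a sub-Gaussian tail bound. Statement (E5) and the last part of (E6) follow from Lemma~\ref{lem:unif}, since the blocks of a bag are i.i.d.

There are at most $CB^2L$ events in all, and $CB^2Le^{-L}\le1/L$.
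\end{proof}

\subsection{Validity of the cuts}

\begin{proposition}\label{prop:valid}
On $\Omega$ the iteration does not abort, $\hu$ satisfies \eqref{eq:obtuse}, and there is no cut at $\hu$. Moreover, every active group $F$ is near and satisfies
\begin{equation}\label{eq:moment}
\sum_{k\in F}\widetilde t_k(\hu)^{2j}\le2\vartheta_{F,j},\qquad1\le j\le L .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{First step: active groups are near.} By (E3), an active group has $D_F\le23|F|\sqrt d$. So one of its members has $\|m_k\|^2\le23\sqrt d$. By (E2), squared distances between members are at most $12\sqrt d$. Hence $\|m_k\|^2\le70\sqrt d$ throughout $F$. By (E1) and (E4), for $k\in F$ and $1\le i\le2L$,
\begin{equation}\label{eq:star}
|t_k(u^*)|\le9Ld^{-1/4}\le\tfrac14,\qquad|T_k^i(u^*)|\le\tfrac12,\qquad\|W_k^i\|\le2\sqrt d .
\end{equation}

\textbf{Second step: every cut $f$ at a point $u$ with $\|u\|\le2$ has $f(u^*)\le0$.} For types (A) and (B), this is (E1) and \eqref{eq:star}.

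For type (C), all $T_k^i(u)$ and $T_k^i(u^*)$ with $k\in F$ and $i\ge1$ lie in $[-1,1]$. So $\psi$ can be removed from the products in (E5). For real $a,b$ we have $a^{2j-1}b\le\frac12a^{2j}+(2b)^{2j}$, as one sees by comparing $|b|$ with $|a|/2$. Put $\delta=\sqrt{d|F|}$ and use (E5) twice:
\[
A_{F,j}(u,u^*)\le\tfrac12A_{F,j}(u,u)+\sum_{k\in F}\big(2\widetilde t_k(u^*)\big)^{2j}+\tfrac32\delta .
\]
By (E1) and \eqref{eq:bias}, $|\widetilde t_k(u^*)|\le\lambda\|m_k\|+e^{-L}$. Also $(4\lambda\|m_k\|)^2\le h$ and $16\lambda^2\le h/(8\sqrt d)$. Using $D_F\le2\widehat D_F+\delta$ and $h\le1$, we obtain
\[
\sum_{k\in F}\big(2\widetilde t_k(u^*)\big)^{2j}\le\sum_{k\in F}(4\lambda\|m_k\|)^{2j}+1\le16\lambda^2h^{j-1}D_F+1\le\frac{h^j\widehat D_F}{4\sqrt d}+\delta .
\]
Therefore $A_{F,j}(u,u^*)\le\frac12A_{F,j}(u,u)+\frac14\vartheta_{F,j}\le\frac34A_{F,j}(u,u)$.

\textbf{Third step: termination.} Property \eqref{eq:obtuse} holds for $u_0$. If it holds for $u_t$, then $\|u_t\|\le\|u^*\|\le2$. By the second step, $u^*$ is then feasible for the problem that defines $u_{t+1}$. So \eqref{eq:obtuse} holds for $u_{t+1}$ as well.

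The distance from $u_t$ to $\{f\le0\}$ is at least $\lambda$ for type (A), and at least $1/(4\sqrt d)$ for type (B). For type (C), $f(u_t)\ge\vartheta_{F,j}/4\ge1$ and $\|\nabla f\|\le2B\sqrt d$. In all cases,
\[
\|u_{t+1}\|^2\ge\|u_t\|^2+\|u_{t+1}-u_t\|^2\ge\|u_t\|^2+\frac1{16B^2d}.
\]
So the iteration stops within $64B^2d$ steps, at a point with no cut. At that point, (E5) gives \eqref{eq:moment}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
If $\tau>L$, then $\cB_\tau\ge1-1/L$ and the claim follows from the case $S=\emptyset$, $\tau=0$. So assume $\tau\le L$.

Remove from $S[L^{-12}]$ the noisy layers with $2^\ell>Bd$ or $P(S_\ell)<L^{-2}$, and call the result $S'$. The layers with $2^\ell>Bd$ have total precision at most $2/d$, and there are at most $L$ other noisy layers. Hence
\begin{equation}\label{eq:trim}
P(S')\ge P(S[L^{-12}])-2/L .
\end{equation}

Consider a layer that meets $S'$, and write $n=|I_\ell|$, $V=|S_\ell|$ and $\vs^*=\vs^*(n,V)$. For $k\in S_\ell$ define
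\[
y_k=\begin{cases}
\NE k&\text{if the layer is quiet,}\\
\mu_k&\text{if it is noisy and }V\le n/2,\\
\bar Y_k&\text{if it is noisy and }V>n/2.
\end{cases}
\]
We claim that on $\Omega$,
\begin{equation}\label{eq:claim}
\frac1{P(S_\ell)}\sum_{k\in S_\ell}\frac{\ip{\NE1-y_k}{\hu}}{\vs_k}\ge1-e_\ell,\qquad\text{where }e_\ell\ge0\text{ and }\E e_\ell\le\frac CL .
\end{equation}

\textbf{Quiet layers.} There is no cut of type (A) at $\hu$, so $\ip{\NE1-\NE k}\hu\ge1-2\lambda\|\NE1-\NE k\|$. Moreover,
\[
\lambda\,\E\|\NE1-\NE k\|\le\lambda\sqrt{1+L+d/L^4}\le C/L .
\]
This proves \eqref{eq:claim}.

\textbf{Noisy layers: common facts.} From $d/L^4<2^\ell\le L^{-12}\vs^*$ we get
\begin{equation}\label{eq:rlarge}
\vs^*/d\ge L^8,\qquad r^2\ge L^6d/\vs^* .
\end{equation}
For $k\in S_\ell$ we have $\|m_k\|\le r(2+\sqrt\tau)\le2r\sqrt L\le2/\sqrt L$. Fix $k_0\in S_\ell$ and let $F=F_{k_0}$. By (E2), $S_\ell\subseteq F$ and $\|m_k\|^2\le7\sqrt d$ on $F$. By (E3), $F$ is active, so \eqref{eq:moment} applies.

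\textbf{Noisy layers with $V\le n/2$.} For $j>L$ we have $M_j\le B^{1/(2j)}\le e$. By \eqref{eq:rlarge}, it follows that $\vs^*=dM_j$ for some $j\le L$. By the definition of $M_j$,
\[
\frac{2\vartheta_{F,j}}V\le2L\frac{\sqrt{nd}}V+22L^{3j}\frac n{Vd^{j/2}}\le\Big(\frac{24L^3}{M_j}\Big)^j\le\Big(\frac{24r^2}{L^3}\Big)^j .
\]
For $k\in S_\ell$, $|t_k(\hu)|\le2\|m_k\|+r\le\frac12$, so \eqref{eq:bias} applies. Jensen's inequality and \eqref{eq:moment} give
\[
\frac1V\sum_{k\in S_\ell}\frac{|t_k(\hu)|}r\le\sqrt{\frac{24}{L^3}}+\frac{e^{-L}}r\le\frac CL,
\]
where we used $r\ge L^{-3}B^{-1/2}$. Now $t_k(\hu)/r=\ip{\NE1-\mu_k}\hu-1$, and the weights in \eqref{eq:claim} are at most $2/V$. This proves \eqref{eq:claim}.

\textbf{Noisy layers with $V=(1-\eps)n>n/2$.} By \eqref{eq:rlarge}, and because $2n/2^\ell\ge P(S_\ell)\ge L^{-2}$,
\begin{equation}\label{eq:maj}
\frac{\eps^2}{\sqrt d}+\eps\sqrt{\frac dn}\le\frac{2r^2}{L^6},\qquad\frac dn\le2L^8r^2\le2L^6 .
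\end{equation}
Put $\bar T_k=\ip{m_k+\bar Z_k}\hu-r$ and $O=F\setminus S$, so that $|O|\le\eps n$. There is no cut of type (A) for $x_F$. Together with (E6), this gives
\begin{equation}\label{eq:maj1}
\sum_{k\in F}p_k\bar T_k\ge-2\lambda\Big\|\sum_{k\in F}p_k(m_k+\bar Z_k)\Big\|\ge-C\lambda\big(nr\sqrt L+\eps nd^{1/4}+\sqrt{nd}\big).
\end{equation}
There is no cut of type (B), so $\bar T_k=\psi(T_k^1(\hu))+\ip{\bar Z_k-Z_k^1}\hu$ for $k\in F$. By (E6), the Cauchy--Schwarz inequality and \eqref{eq:moment},
\begin{equation}\label{eq:maj2}
\sum_{k\in O}p_k\bar T_k\le2\sum_{k\in O}|\widetilde t_k(\hu)|+5\sqrt{d|O|}\le C\sqrt{\eps n(\vartheta_{F,1}+d)} .
\end{equation}
We have $D_F\le4nr^2L+7\eps n\sqrt d$, and $d\le\sqrt2L^3\sqrt{nd}$ by \eqref{eq:maj}. With (E3),
\[
\vartheta_{F,1}+d\le CL^3\Big(\sqrt{nd}+\frac{\eps n}{\sqrt d}+\frac{Lnr^2}d\Big).
\]
Subtract \eqref{eq:maj2} from \eqref{eq:maj1}, and divide by $r\sum_{k\in S_\ell}p_k\ge rn/2$. This yields the inequality in \eqref{eq:claim} with
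\[
e_\ell^2\le\frac C{r^2}\bigg[L^3\Big(\eps\sqrt{\frac dn}+\frac{\eps^2}{\sqrt d}\Big)+\frac{L^4r^2}d+\frac{L^2}n\bigg]\le C\Big(\frac1{L^3}+\frac{L^{10}}d\Big)\le\frac C{L^2},
\]
by \eqref{eq:maj}. The claim is proved.

\textbf{Conclusion.} Suppose $S'\neq\emptyset$. Put
\[
P=P(S'),\qquad y=\frac1P\sum_{k\in S'}\frac{y_k}{\vs_k},\qquad\beta=\frac1{1+\tau+1/P}.
\]
The $y_k$ are independent of each other and of bag 1. They have means $\mu_k$, and $\E\|y_k-\mu_k\|^2\le(1+1/L)\vs_k$. Hence $\E\|\NE1-y\|^2\le(1+1/L)/\beta$. Now use
\[
\|\hu\|^2\ge2\beta\ip{\NE1-y}\hu-\beta^2\|\NE1-y\|^2,
\]
and average \eqref{eq:claim} over the layers with weights $P(S_\ell)/P$. We obtain
\[
\E\big[\|\hu\|^2\mathbf 1_\Omega\big]\ge2\beta\,\Prob(\Omega)-\frac CL-\beta\Big(1+\frac1L\Big)\ge\beta-2\Prob(\Omega^c)-\frac CL .
\]
If $S'=\emptyset$, this holds trivially with $\beta=0$. On $\Omega^c$, the loss is at most $2\|\xi\|^2+8\le10+2|\|\xi\|^2-1|$. Lemmas~\ref{lem:proj} and~\ref{lem:event} and \eqref{eq:trim} therefore give
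\[
R_1(\widehat\mu)\le1-\beta+\frac CL+C\omega\le\cB_\tau\big(S[L^{-12}]\big)+\frac CL+C\omega .
\]

It remains to bound $\omega$. Expanding $\|\xi\|^2$ into its diagonal and off-diagonal parts,
\[
\omega^2\le\operatorname{Var}\|\xi\|^2\le\frac{\E\|X_1^{(1)}-\mu_1\|^4}{N_1^3}+\frac{2\tr\Sigma_1^2}{N_1^2}\le\frac C{N_1}+\frac2d .
\]
Here we used $\tr\Sigma_1=N_1$ and $\E\|X^{(1)}_1-\mu_1\|^4\le C(\tr\Sigma_1)^2$, which follows from Minkowski's inequality over the coordinates. If $\Prob_1$ is Gaussian, the variance equals $2\tr\Sigma_1^2/N_1^2\le2/d$.

Finally, assume (\textbf{IG}) and let $q=2L+2$. For each $k\ge2$, draw independent standard Gaussian vectors $g_1,\dots,g_q$ with average $\bar g$. The vectors $\NE k+\sqrt{q\vs_k/d}\,(g_i-\bar g)$ are i.i.d.\ $\cN(\mu_k,q\vs_kI_d/d)$. They form a bag of size $q$ with naive risk $\vs_k$, to which the above applies. \qed

\section{Proofs for Section~\ref{sec:minimax}}\label{app:lower}

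\subsection{Proof of Lemma~\ref{lem:hide}}

\textbf{First step: construction.} For $1\le m\le L$, let
\[
\rho_m=\frac m{L^2d^{1/4}},\qquad\Pi_m=\cN(0,\rho_m^2I_d),\qquad c_m=2(-1)^{m+1}\binom{2L}{L+m}\Big/\binom{2L}L .
\]
The finite difference of order $2L$ annihilates polynomials of degree less than $2L$. Hence
\begin{equation}\label{eq:fd}
|c_m|\le2,\qquad\sum_{m=1}^Lc_m=1,\qquad\sum_{m=1}^Lc_m\rho_m^{2q}=0\quad(1\le q<L).
\end{equation}
Put $G_0=(1-\gamma)\delta_0+\frac\gamma L\sum_m\Pi_m$. For $\theta\ne0$ let $v=\theta/\|\theta\|$. With $\He_i$ the monic Hermite polynomials, set
\[
g_m(x)=\frac{(1-\gamma)L}\gamma\,c_m\sum_{i=1}^J\frac{a_i}{i!}\Big(\frac{\|\theta\|}{\rho_m}\Big)^i\He_i\Big(\frac{\ip xv}{\rho_m}\Big).
\]
Then $\int g_m\,d\Pi_m=0$. Let $f_m=(1-g_m)_+/\int(1-g_m)_+\,d\Pi_m$, and define
\begin{align*}
G_\theta&=(1-\gamma)\operatorname{Law}(\zeta\theta)+\frac\gamma L\sum_mf_m\Pi_m,\\
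\widetilde G_\theta&=(1-\gamma)\operatorname{Law}(\zeta\theta)+\frac\gamma L\sum_m(1-g_m)\Pi_m .
\end{align*}
The first is a probability measure and the second a signed measure. Write $Q=G_0*\phi$, so that $Q\ge\phi/2$.

\textbf{Second step: truncation.} Gaussian hypercontractivity \cite[Chapter~5]{Jan} gives $\|\He_i\|_{L^p}\le(p-1)^{i/2}\sqrt{i!}$ for $p\ge2$. By \eqref{eq:hidecond},
\[
\|g_m\|_{L^{2L}(\Pi_m)}\le\frac{2L}\gamma\sum_{i=1}^J|a_i|\Big(\frac{\varrho\sqrt{2L}}{\rho_1}\Big)^i\le2L\sum_{i\ge1}\big(\sqrt2L^{-3/2}\big)^i\le e^{-1}.
\]
Since $(g-1)_+^2\le g^{2L}$, we have $\|(g_m-1)_+\|_{L^2(\Pi_m)}\le e^{-L}$. The identity $(1-g)_+=1-g+(g-1)_+$ then shows that $\Delta_m=f_m-(1-g_m)$ satisfies $\|\Delta_m\|_{L^2(\Pi_m)}\le3e^{-L}$. By the Cauchy--Schwarz inequality, pointwise,
\[
\big((G_\theta-\widetilde G_\theta)*\phi\big)^2\le Q\cdot\Big[\Big(\frac\gamma L\sum_m\Delta_m^2\Pi_m\Big)*\phi\Big].
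\]
Hence
\begin{equation}\label{eq:trunc}
\int\frac{((G_\theta-\widetilde G_\theta)*\phi)^2}Q\le9e^{-2L}.
\end{equation}

\textbf{Third step: moment matching.} For a power series $U(z)=\sum_\alpha U_\alpha z^\alpha$ on $\R^d$, let $\|U\|_*^2=\sum_\alpha\alpha!\,U_\alpha^2$. This norm is rotation invariant, and homogeneous parts of different degrees are orthogonal. If $G$ is one of our signed measures and $U(z)=\int e^{\ip xz}dG(x)$, then
\begin{equation}\label{eq:fock}
\int\frac{(G*\phi)^2}\phi=\|U\|_*^2 .
\end{equation}
Indeed, $(G*\phi)/\phi\in L^2(\phi)$ because $\zeta$ is bounded and $\rho_m<1$. Moreover $\int\He_\alpha\,(G*\phi)=\int x^\alpha dG=\alpha!\,U_\alpha$, so \eqref{eq:fock} is Parseval's identity.

Put $K(z)=\sum_{i=1}^Ja_i\ip\theta z^i/i!$ and $E_q(z)=(\|z\|^2/2)^q/q!$. For a standard normal $N$ we have $\E[\He_i(N)e^{tN}]=t^ie^{t^2/2}$. So the Laplace transform of $(\widetilde G_\theta-G_0)/(1-\gamma)$ is
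\[
\sum_{i\ge1}\frac{a_i\ip\theta z^i}{i!}-K(z)\sum_mc_me^{\rho_m^2\|z\|^2/2}=\sum_{i>J}\frac{a_i\ip\theta z^i}{i!}-\sum_{q\ge L}b_qK(z)E_q(z).
\]
The equality uses \eqref{eq:fd}, and $b_q=\sum_mc_m\rho_m^{2q}$ satisfies $|b_q|\le2L(L^2\sqrt d)^{-q}$.

The first series on the right has squared norm at most $\mathcal T=\sum_{i>J}a_i^2\varrho^{2i}/i!$.

For the second, apply \eqref{eq:fock} to $\cN(0,tI_d)$. This gives $\sum_qt^{2q}\|E_q\|_*^2=(1-t^2)^{-d/2}$. With $t=d^{-1/2}$ we get $\|E_q\|_*^2\le2d^q$. Rotate so that $v$ is the first basis vector. Multiplication by $z_1^i$ maps distinct monomials of degree $2q$ to distinct monomials, and multiplies $\alpha!$ by at most $i!\,2^{i+2q}$. By \eqref{eq:hidecond},
\[
\|KE_q\|_*\le2^q\|E_q\|_*\sum_{i=1}^J|a_i|(\sqrt2\varrho)^i\le2^q\|E_q\|_* .
\]
The second series thus has norm at most $2\sqrt2L\sum_{q\ge L}(2/L^2)^q\le e^{-L}$.

Together with $Q\ge\phi/2$ and \eqref{eq:trunc}, this gives $\sqrt{\chi^2}\le\sqrt2(\sqrt{\mathcal T}+e^{-L})+3e^{-L}$. Hence $\chi^2\le4\mathcal T+e^{-L}$. \qed

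\subsection{Proof of Theorem~\ref{thm:lower}}
Write $S=S^{\mathbf V}$. For the upper bound, apply Theorem~\ref{thm:upper} to a set with exactly $V_\ell$ neighbours in each layer. In each layer its precision is at least that of $S$.

For the lower bound, call layer $\ell$ \emph{hidden} if
\[
P(S_\ell)\ge L^{-2}\qquad\text{and}\qquad L^{12}\vs^*(|I_\ell|,V_\ell)<2^\ell\le Bd .
\]
There are at most $L$ hidden layers. Let $S'$ be the part of $S$ outside them. As in \eqref{eq:trim},
\begin{equation}\label{eq:trim2}
P(S')\le P(S[L^{12}])+2/L .
\end{equation}

\textbf{First step: one hidden layer.} Write $n=|I_\ell|$, $V=V_\ell$, $\vs^*=\vs^*(n,V)$ and $\varrho^2=8Ld/2^\ell$. Since $V\ge2^{\ell-1}P(S_\ell)$,
\begin{equation}\label{eq:hidden}
L^{10}\varrho^2<d/\vs^*\le1,\qquad n\ge V\ge\frac d{L\varrho^2}\ge d .
\end{equation}
We construct measures $(G^\ell_\theta)_{\|\theta\|\le\varrho}$ with two properties:
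\begin{enumerate}[label=(H\arabic*)]
\item $n\,\chi^2(G_\theta^\ell*\phi\,\|\,G_0^\ell*\phi)\le d/L^2$;
\item among $n$ independent draws from $G_\theta^\ell$, at least $V$ equal $\theta$, except with probability $C/d$.
\end{enumerate}
We use Lemma~\ref{lem:hide}. Since $ne^{-L}\le1$, for (H1) it is enough to check \eqref{eq:hidecond} and to show that $\mathcal T=\sum_{i>J}a_i^2\varrho^{2i}/i!$ is at most $CL^{-4}d/n$.

\emph{Case $V\le n/2$.} Put $\alpha=V/n$ and $x=L^5\varrho<1$. By \eqref{eq:hidden}, $x^2M_j<1$ for every $j$. That is, for every $j\ge1$,
\[
\alpha(xd^{1/4})^{2j}<1\qquad\text{or}\qquad\alpha x^{2j}<\sqrt{d/n}.
\]
The second inequality holds for large $j$. Let $j\ge1$ be the smallest index for which it does. Then $\alpha(xd^{1/4})^{2j-2}\le1$. As $\alpha\le1$, it follows that
\begin{equation}\label{eq:lowmom}
\alpha(xd^{1/4})^i\le1\qquad\text{for }0\le i\le2j-2 .
\end{equation}
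Take $J=2j-1$ and $\gamma=\frac14$. Let $\zeta$ equal $1$ with probability $3\alpha/2$, equal $-4^{1/J}$ with probability $3\alpha/8$, and equal $0$ otherwise. Then $a_J=0$, and $|a_i|\le4^i\alpha$ for all $i\ge1$. For $1\le i<J$, \eqref{eq:lowmom} gives
\[
|a_i|(L^4d^{1/4}\varrho)^i\le(4/L)^i\le\gamma .
\]
Moreover,
\[
\mathcal T\le\alpha^2(4\varrho)^{4j}=(4/L)^{4j}(\alpha x^{2j})^2\le256L^{-4}d/n .
\]
The mass of $G_\theta^\ell$ at $\theta$ is at least $9\alpha/8$. So (H2) follows from Chebyshev's inequality and $V\ge d$.

\emph{Case $V=(1-\eps)n>n/2$.} Here $\eps>0$, because $\vs^*$ is finite. Take $\gamma=\eps/4$. By \eqref{eq:hidden}, one of the following holds.
\begin{itemize}
\item $L^{10}\varrho^2\le\eps^2/\sqrt d$. Take $\zeta=1$ and $J=L$. Then $L^4d^{1/4}\varrho\le\eps/L\le\gamma$, which gives \eqref{eq:hidecond}. Also $\mathcal T\le\varrho^{2L}\le e^{-L}\le1/n$.
\item $L^{10}\varrho^2\le\eps\sqrt{d/n}$. As $d/n\le L\varrho^2$, this implies $\varrho\le L^{-9}\eps$. Take $J=1$. Let $\zeta$ equal $1-4/\eps$ with probability $\eps/4$, and $1$ otherwise. Then $a_1=0$ and $|a_i|\le(4/\eps)^{i-1}$ for $i\ge2$. So $\mathcal T\le16\varrho^4/\eps^2\le16L^{-20}d/n$.
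\end{itemize}
In both cases $G_\theta^\ell$ has mass at least $1-\eps/2$ at $\theta$. Also $\varrho\le\eps/L$, so that $\eps n\ge\eps^2n\ge L^2\varrho^2n\ge d$. Chebyshev's inequality gives (H2).

\textbf{Second step: the prior.} Let $\tau'=\tau(1-1/L)$. Draw independently
\[
\mu_1\sim\cN(0,LI_d/d),\qquad\eta\sim\cN(0,\tau'I_d/d).
\]
Put $\mu_k=\mu_1+\eta$ for $k\in S'$, and $\mu_k=0$ for the other tasks $k\ge2$ outside the hidden layers.

For a hidden layer, let $w_\ell=\sqrt{d/2^{\ell-1}}$. Set $\theta_\ell=w_\ell\mu_1$ if $\|\mu_1\|^2\le4L$, and $\theta_\ell=0$ otherwise. Then $\|\theta_\ell\|\le\varrho$. Given $(\mu_1,\eta)$, draw the means in the hidden layers independently, with $w_\ell\mu_k\sim G^\ell_{\theta_\ell}$ for $k\in I_\ell$.

Let $\mathcal A$ be the event that $\|\mu_1\|^2\le4L$, that $\|\eta\|^2\le\tau$, and that each hidden layer contains at least $V_\ell$ means equal to $\mu_1$. On $\mathcal A$, the means belong to the class that defines $\cR^*$. By (H2) and Chebyshev's inequality, $\Prob(\mathcal A^c)\le CL^2/d$.

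\textbf{Third step: the Bayes risk.} The naive estimators are sufficient. Let $\mathbf H$ collect those of the hidden layers, and $\mathbf U$ all the others, including $\NE1$. Given $\mathbf U$, the vector $\mu_1$ is Gaussian with covariance $v_0I_d/d$, where
\[
v_0=\Big(\frac1L+1+\frac1{\tau'+1/P(S')}\Big)^{-1}\ge\cB_{\tau'}(S')-\frac1L\ge\cB_\tau\big(S[L^{12}]\big)-\frac4L .
\]
The last inequality uses \eqref{eq:trim2} and $\cB_{\tau'}\ge\cB_\tau-1/L$.

Given $\mu_1$, the vectors $w_\ell\NE k$ of the hidden layers are independent. Each is a draw from $G^\ell_{\theta_\ell}*\phi$ plus independent Gaussian noise, because $\vs_k>2^{\ell-1}$. Mutual information is at most the expected Kullback--Leibler divergence to any fixed law, and that divergence is at most $\chi^2$. Hence (H1) and data processing give $I(\mu_1;\mathbf H)\le d/L$. As $\mathbf H$ and $\mathbf U$ are independent given $\mu_1$, we also have $I(\mu_1;\mathbf H\,|\,\mathbf U)\le d/L$.

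The differential entropy of $\mu_1$ given all the data is therefore at least $\frac d2\log(2\pi ev_0/d)-d/L$. Isotropic Gaussians maximise entropy for a given second moment. So every estimator $\widetilde\mu$ satisfies, under the prior,
\[
\E\|\widetilde\mu-\mu_1\|^2\ge v_0e^{-2/L}\ge v_0-2/L .
\]

\textbf{Conclusion.} Given an estimator $\widehat\mu$, let $\widetilde\mu$ be its projection onto the centred ball of radius $2\sqrt L$. On $\mathcal A$, which depends only on the parameters, projecting does not increase the loss. By the Cauchy--Schwarz inequality,
\[
v_0-\frac2L\le\sup R_1(\widehat\mu)+\E\big[(2\sqrt L+\|\mu_1\|)^2\mathbf 1_{\mathcal A^c}\big]\le\sup R_1(\widehat\mu)+\frac{CL^2}{\sqrt d},
\]
where the supremum is over the class. Since $d\ge L^{12}$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}
Take $L=\lceil C_0\log(Bd)\rceil=O(\log d)$. There is only one nonempty layer. Uniformly in $j$, $M_j$ is of order $d$ to the power
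\[
\min\Big(\frac12-\frac{c-b}j,\ \frac{2b-c-1}{2j}\Big).
\]
If $a<a^*$, then eventually $S^{\mathbf V}[L^{-12}]=S^{\mathbf V}$, and $P(S^{\mathbf V})=V/\vs\to\infty$. Both bounds of Theorem~\ref{thm:lower} then tend to $\tau/(1+\tau)$. If $a>a^*$, then either $V/\vs\to0$, or $S^{\mathbf V}[L^{12}]$ is eventually empty. In either case both bounds tend to $1$. \qed

\end{document}
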